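# TIGHT BOUNDS ON CERTIFIED ROBUSTNESS FOR RATE ENCODING WITH LIMITED NOISE CORRELATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rate encoding turns each pixel into a random spike train, which makes a spiking network a smoothed classifier. For independent Bernoulli spikes and latency $T$, Mukhoty et al. (2024) certify the $l_1$ radius $\Delta/(2T3^{T-1})$ at class margin $\Delta$. They leave the true dependence on latency, and other norms, open. We determine up to absolute constants the best radius that a margin can certify for arbitrary base classifiers, in every $l_p$ norm. The optimum is taken over all encoders with the Bernoulli mean spike counts, at most the Bernoulli variances, and a prescribed ceiling on the correlation of each pair of pixels. For intensities in $[\eta,1-\eta]^d$, with $0\le\eta\le1/4$ and $\Delta\le0.9(1-2\eta)^2$, no such encoder has an $l_2$ radius of larger order than

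$$\frac{\Delta}{T}\sqrt{\frac1d+T\eta+\frac{\kappa}{\log_2\big(2+\min\{1/\Delta,\ \kappa/(T\eta)\}\big)}},$$

where $\kappa$ is the mean of the ceiling. If the ceiling is constant, or any non-increasing function of distance in a square image, an explicit encoder attains this order while keeping every spike train exactly Bernoulli.

## 1 INTRODUCTION

Spiking neural networks (SNNs) communicate through binary events, which makes them cheap to run on neuromorphic hardware. A static image $\mathbf x\in[0,1]^d$ must first be converted into such events. Under rate encoding, pixel $i$ fires with probability $x_i$ at each of $T$ time steps.

Sharmin et al. (2020) observed that this randomness helps against adversarial attacks, and that the benefit fades as $T$ grows. Mukhoty et al. (2024) explained both effects by treating the encoder as randomized smoothing. Their Theorem 5 states that, for any base classifier, a gap $\Delta$ between the top two class probabilities certifies the $l_1$ radius $\Delta/(2T3^{T-1})$. They close by asking about the shrinkage with latency and about other norms.

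One neuron shows what stands in the way. Connect it to every pixel with weights above its threshold, and predict according to whether it ever fires. The black image has margin $1$. Adding $\ln2/(Td)$ to each pixel reverses the prediction, at $l_2$ cost $\ln 2/(T\sqrt d)$. This attack uses the independence of the pixels, which is not needed for firing rates to represent intensities. Cortical neurons do have correlated noise, and it limits the precision gained by pooling them (Zohary et al., 1994). Correlation therefore has a cost, and we ask how much robustness a limited amount of it can buy.

**Our Contributions:** Theorem 1 gives the optimal worst-case radius up to absolute constants, jointly in the norm, latency, dimension, margin, correlation and distance $\eta$ from saturation. It assumes $\eta\le1/4$ and $\Delta\le0.9(1-2\eta)^2$.

The impossibility half uses only two moments of the spike counts. It covers every ceiling and arbitrary dependence across pixels and time. The construction covers constant and distance-decaying ceilings, and one encoder is optimal for all norms, margins and values of $\eta$ at once.

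For these ceilings, only the mean correlation matters, however it is distributed in space. On the full cube, its benefit is reduced by a logarithm of the margin, and we prove that this logarithm is necessary.

## 2 BACKGROUND AND RELATED WORK

**Rate Encoding:** An *encoder* is a measurable family of distributions $P_{\mathbf x}$ on spike patterns $\mathbf z\in\{0,1\}^{d\times T}$. The *independent encoder* draws all $z_{i,t}\sim Ber(x_i)$ independently. We write $N_i=\sum_t z_{i,t}$ for the spike counts, $v(x)=x(1-x)$, and $\mathrm{TV}$ for total variation distance. Mukhoty et al. (2025) introduced a signed version of rate encoding. Wu et al. (2024) compared Bernoulli with Gaussian input noise and proposed using the latter.

**Randomized Smoothing:** A soft base classifier $f:\{0,1\}^{d\times T}\to\mathbb P(\mathcal Y)$ defines the smooth classifier $g(\mathbf x)=\mathbb E_{\mathbf z\sim P_{\mathbf x}}f(\mathbf z)$. Its *margin* at $\mathbf x$ is $p_a-p_b$, the gap between its two largest entries. Following Lecuyer et al. (2019), Cohen et al. (2019) and Mukhoty et al. (2024), we study certificates that hold for every $f$. Methods that use network weights (Liang et al., 2022) or derivatives of $g$ (Mohapatra et al., 2020) are outside our impossibility result.

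**Limits of Smoothing:** A loss of $d^{1/p-1/2}$ for $p>2$ is known for additive noise (Blum et al., 2020; Kumar et al., 2020) and for general smoothing schemes on $\mathbb R^d$ (Yang et al., 2020). These are the closest earlier impossibility results. Súkeník et al. (2022) treat input-dependent Gaussian noise. These works do not address noise that vanishes at the boundary of the input domain, or limits on its correlation. In our setting these two features cause a loss for every $p>1$.

**Noise Correlation:** A fluctuation shared by many neurons is a standard model of correlated spiking (Goris et al., 2014), and our encoder is of this type. Preble et al. (2026) study correlated Gaussian noise as an empirical defense. We know of no earlier tight relation between the correlation of a spike code and its certified radius.

## 3 CERTIFIED ROBUSTNESS UNDER NOISE CORRELATION

### 3.1 THE OPTIMAL RADIUS

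**Definition 1.** *A ceiling is a symmetric family $\kappa_{ij}\in[0,1]$, $i\ne j$. Its mean over all pairs is denoted by $\kappa$. An encoder is a rate encoder under this ceiling if, for all $\mathbf x$ and $i\neq j$,*

$$\mathbb E N_i=Tx_i,\qquad \operatorname{Var}N_i\le Tv(x_i),\qquad \operatorname{Cov}(N_i,N_j)\le\kappa_{ij}T\sqrt{v(x_i)v(x_j)}.\tag{1}$$

*The ceiling is spatial if the input is a $D\times D$ image with any number of channels and $\kappa_{ij}=q(\mathrm{dist}(i,j))$. Here $q$ is non-increasing with values in $[0,1]$, and $\mathrm{dist}$ is the $l_\infty$ distance between image sites.*

For Bernoulli spike trains, the last condition in (1) says that the correlation of the two counts is at most $\kappa_{ij}$.

Let $X_\eta=[\eta,1-\eta]^d$. The setting of Mukhoty et al. (2024) is $\eta=0$. A positive $\eta$ describes intensities that are clipped or rescaled before encoding, so that black pixels fire spontaneously.

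**Definition 2.** *The radius $R_p$ of an encoder is the supremum of all $r$ with the following property. For every base classifier and all $\mathbf x,\mathbf x'\in X_\eta$ with $\|\mathbf x-\mathbf x'\|_p<r$, if $g$ has margin at least $\Delta$ at $\mathbf x$, then its top class at $\mathbf x$ is its unique top class at $\mathbf x'$.*

Put

$$Q=\min\Big\{\frac1\Delta,\frac{\kappa}{T\eta}\Big\},\qquad K=\log_2(2+Q),\qquad \Gamma=\frac1d+T\eta+\frac\kappa K,\tag{2}$$

with $Q=1/\Delta$ when $\eta=0$, and

$$\rho_p=\frac\Delta T\cdot\begin{cases}\max\{\Gamma^{1/2},\ \Gamma^{1-1/p}\}&1\le p\le2,\\ \Gamma^{1/2}\,d^{1/p-1/2}&2\le p\le\infty.\end{cases}\tag{3}$$

**Theorem 1.** *Let $d\ge2$, $T\ge1$, $1\le p\le\infty$, $0\le\eta\le1/4$ and $0<\Delta\le0.9(1-2\eta)^2$. Fix a ceiling with mean $\kappa$.*

*(a) Every rate encoder under the ceiling has $R_p\le48000\,\rho_p$.*

*(b) If the ceiling is constant or spatial, some rate encoder under it has $R_p\ge\rho_p/256$. This encoder does not depend on $p$, $\eta$ or $\Delta$, and the train of pixel $i$ consists of $T$ independent $Ber(x_i)$ spikes.*

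**Corollary 1.** *Let $\eta=0$, fix $\Delta\le0.9$, and let the ceiling be constant or spatial. The optimal radii have the orders in the last row of the following table.*

| | $l_1$ | $l_2$ | $l_\infty$ |
|---|---|---|---|
| Mukhoty et al. (2024), with norm inequalities | $\frac{1}{T3^{T}}$ | $\frac{1}{T3^{T}\sqrt d}$ | $\frac{1}{T3^{T}d}$ |
| Optimal rate encoder | $\frac1T$ | $\frac1T\sqrt{\frac1d+\kappa}$ | $\frac1{T\sqrt d}\sqrt{\frac1d+\kappa}$ |

Thus an $l_2$ radius that does not vanish with the dimension needs a mean correlation that does not vanish either. Negative correlations, and higher-order dependence between uncorrelated pixels, gain at most a constant factor over independence.

Both halves of Theorem 1 pass through the following standard fact (compare Blum et al., 2020).

**Lemma 2.** *If $\mathrm{TV}(P_{\mathbf x},P_{\mathbf x'})<\Delta/2$, a margin of $\Delta$ at $\mathbf x$ preserves the top class at $\mathbf x'$. If $\mathbf x,\mathbf x'\in X_\eta$ and $\mathrm{TV}(P_{\mathbf x},P_{\mathbf x'})\ge\Delta$, then $R_p\le\|\mathbf x-\mathbf x'\|_p$.*

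All lemmas are proved in the appendix.

### 3.2 THE BAND ENCODER

A Bernoulli spike can be generated by comparing $x_i$ with a uniform threshold. The attack in the introduction succeeds because some of the $Td$ independent thresholds are very close to $0$. We keep each threshold uniform, but gather the extreme ones into a few shared time steps.

Fix a width $w\in(0,1/2]$. Define continuous piecewise linear functions on $[0,1/2]$ as follows.

- For $j\ge1$, $h_j$ is the hat with support $[2^{-j-1}w,\,2^{-j+1}w]$ and peak $1$ at $2^{-j}w$.
- $h_0$ is $0$ on $[0,w/2]$, is $1$ on $[w,1/2]$, and is linear in between.

These functions sum to $1$ on $(0,1/2]$. Their integrals are $\frac34w2^{-j}$ for $j\geq 1$ and $\frac12-\frac34w$ for $j=0$. For $j\ge1$ let

$$\phi_j=h_0+2^jh_j\ \text{ on }[0,\tfrac12],\qquad \phi_j(1-u)=\phi_j(u).$$

Each $\phi_j$ is a probability density on $[0,1]$, and

$$\sum_{j\ge1}2^{-j}\phi_j=1\quad\text{on }(0,1).\tag{4}$$

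---

**Algorithm 1** band encoder

**Require:** $\mathbf x$, $T$, width $w$, a partition of the pixels into $G$ groups

- **for** each time step $t$ and each group, independently:
  - draw a label $J\ge1$ with $\mathbb P(J=j)=2^{-j}$
  - **for** each pixel $i$ in the group, independently:
    - draw $U_{i,t}\sim\phi_J$ and set $z_{i,t}=\mathbf 1\{U_{i,t}<x_i\}$
- **return** $\mathbf z$

---

For $w=0$, the band encoder means the independent encoder.

**Theorem 3.** *Let $0<\Delta\le1$ and $0\le\eta\le1/4$, and evaluate (2) and (3) at $\kappa=w/G$. For all $\mathbf x,\mathbf x+\boldsymbol\delta\in X_\eta$ and $1\le p\le\infty$, the band encoder satisfies*

$$\mathrm{TV}(P_{\mathbf x},P_{\mathbf x+\boldsymbol\delta})\le\frac\Delta4+\frac{8\Delta\|\boldsymbol\delta\|_p}{\rho_p}.\tag{5}$$

*In particular, $R_p\ge\rho_p/32$.*

The proof uses one estimate for each term of $\Gamma$.

**Lemma 4.** *In the setting of Theorem 3, $\mathrm{TV}(P_{\mathbf x},P_{\mathbf x+\boldsymbol\delta})$ is at most each of*

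$$\text{(i) }\ T\|\boldsymbol\delta\|_1,\qquad \text{(ii) }\ \sqrt{8T/\eta}\,\|\boldsymbol\delta\|_2,\qquad \text{(iii) }\ \frac\Delta4+T\sqrt{\frac{6(K+5)}{\kappa}}\,\|\boldsymbol\delta\|_2,$$

*where (ii) assumes $\eta>0$ and (iii) assumes $w>0$.*

Estimate (i) is a routine threshold coupling, as in Levine & Feizi (2021), and already removes the factor $3^{T-1}$. The other two integrate along a path, in the spirit of the differential method of Yang et al. (2020).

*Proof of Theorem 3.* Since $K\ge1$, we have $6(K+5)\le36K$. Also $\min\{d,\ 8/(T\eta),\ 36K/\kappa\}\le45/\Gamma$. Lemma 4 and $\|\boldsymbol\delta\|_1\le\sqrt d\|\boldsymbol\delta\|_2$ therefore give

$$\mathrm{TV}(P_{\mathbf x},P_{\mathbf x+\boldsymbol\delta})\le\Delta/4+7T\|\boldsymbol\delta\|_2/\sqrt\Gamma.\tag{6}$$

Comparing norms proves (5) when $p\ge2$ or $\Gamma\ge1$.

Otherwise, write $\boldsymbol\delta=\boldsymbol\delta'+\boldsymbol\delta''$, where $\boldsymbol\delta'$ keeps the coordinates of magnitude above $\Gamma^{1/p}\|\boldsymbol\delta\|_p$. Then

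$$\|\boldsymbol\delta'\|_1\le\Gamma^{1/p-1}\|\boldsymbol\delta\|_p,\qquad \|\boldsymbol\delta''\|_2\le\Gamma^{1/p-1/2}\|\boldsymbol\delta\|_p.$$

The intermediate point $\mathbf x+\boldsymbol\delta'$ lies in $X_\eta$. Applying (i) to $\boldsymbol\delta'$ and (6) to $\boldsymbol\delta''$ gives (5). The radius follows from Lemma 2. $\square$

It remains to fit the encoder under the ceiling.

**Lemma 5.** *The band encoder gives pixel $i$ a train of $T$ independent $Ber(x_i)$ spikes. It satisfies (1) with $\kappa_{ij}=w$ inside a group and $\kappa_{ij}=0$ across groups. If every $x_i$ lies in $\{0,1\}\cup[w,1-w]$, its law equals that of the independent encoder.*

**Lemma 6.** *For every constant or spatial ceiling with mean $\kappa$, some mixture of band encoders is a rate encoder under that ceiling. Every component has $w/G=\kappa/64$, and the components and weights depend only on the ceiling.*

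*Proof of Theorem 1(b).* Take the mixture of Lemma 6. Its trains are Bernoulli by Lemma 5. By convexity of total variation it satisfies (5), with $\rho_p$ evaluated at $\kappa/64$. Replacing $\kappa$ by $\kappa/64$ does not increase $K$. It therefore divides $\Gamma$ by at most $64$ and $\rho_p$ by at most $8$. $\square$

### 3.3 PREDICTION AND CERTIFIED ROBUSTNESS

The Monte Carlo procedures of Mukhoty et al. (2024) apply with Algorithm 1 as the sampler and $\Delta=2\underline{p_a}-1$.

Take $T=4$, $\eta=0$ and $\Delta=0.9$, which corresponds to the largest radius in their Table 3. They certify an $l_1$ radius of $0.0042$. With $G=1$ and $w=1/2$, Lemma 4(iii) certifies an $l_2$ radius of $0.0063$ in every dimension. For $224\times224\times3$ inputs, the example in the introduction shows that the independent encoder has $R_2<0.00045$.

With $G=1$ and $w=1/255$, the law of the spikes on every 8-bit image is unchanged, by Lemma 5. A trained network then keeps its clean accuracy and margins on such images, and gains a dimension-free $l_2$ certificate with a smaller constant.

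## 4 LIMITS FOR ALL RATE ENCODERS

It suffices to treat the constant ceiling $\kappa$. Given any rate encoder, permute the pixels uniformly at random, encode, and undo the permutation. The mean counts do not depend on the permutation, so the covariances average, and (1) holds with $\kappa_{ij}=\kappa$. If two inputs have total variation at least $\Delta$ under this new encoder, then by convexity some permuted pair does under the original one.

The next two lemmas assume the constant ceiling and the parameter ranges of Theorem 1. Call $\mathbf x,\mathbf x'\in X_\eta$ an *$(n,\epsilon)$-attack* if they differ in at most $n$ coordinates, each by at most $\epsilon$, and $\mathrm{TV}(P_{\mathbf x},P_{\mathbf x'})\ge\Delta$.

**Lemma 7.** *For every $1\le n\le d$ there is an $(n,\epsilon)$-attack with*

$$\epsilon=3000\,\frac\Delta T\sqrt{\frac{1/n+T\eta+\kappa}{n}}.$$

Lemma 7 misses the factor $K$. To recover it, we attack $L$ blocks of pixels at once, at geometrically spaced intensities. The encoder could try to reveal all $L$ changes on the same spike patterns, so that their effects would not add up. The next lemma shows that (1) prevents this.

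**Lemma 8.** *Let $L,m$ be positive integers with $Lm\le d$ and $2^{L+16}\le Q$. There is an $(Lm,\epsilon)$-attack with*

$$\epsilon=2^{13}\,\frac{\Delta\sqrt{1+\kappa m}}{TLm}.$$

Its proof compares long and short random steps on a torus, a device familiar from metric cotype (Mendel & Naor, 2008). We make the comparison separately for each spike pattern.

*Proof of Theorem 1(a).* Let $\Gamma_n=1/n+T\eta+\kappa/K$. We claim that for each $n\le d$ there is an $(n,\epsilon)$-attack with

$$\epsilon\le24000\,\frac\Delta T\sqrt{\Gamma_n/n}.$$

If $K\le40$, this follows from Lemma 7.

If $K>40$, take $L=\min\{n,\lceil K/2\rceil\}$ and $m=\lfloor n/L\rfloor$. Then $2^{L+16}\le2^{K-1}\le Q$ and $n/2\le Lm\le n$. Either $m=1$ or $m\le2n/K$, so $1+\kappa m\le2n\Gamma_n$. Lemma 8 now gives the claim.

By Lemma 2,

$$R_p\le24000\,\frac\Delta T\,n^{1/p-1/2}\sqrt{\Gamma_n}\qquad\text{for all }n\le d.$$

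For $p\ge2$, take $n=d$. For $p<2$, take $n=\lceil1/\Gamma\rceil\le d$, so that $\Gamma_n\le2\Gamma$. If $\Gamma\ge1$, then $n=1$. If $\Gamma<1$, then $n\le2/\Gamma$ and $n^{1/p-1/2}\le\sqrt2\,\Gamma^{1/2-1/p}$. In each case $R_p\le48000\rho_p$. $\square$

## 5 DISCUSSIONS

In the range of Theorem 1, and for constant or spatial ceilings, the optimal radius shrinks as $1/T$ on the full cube. It shrinks as $1/\sqrt T$ once $T\eta\ge1$. Correlation and spontaneous firing are alternative protections: when $T\eta\ge\kappa$, correlation adds at most a constant factor. When black pixels must stay silent, it is the only way for a rate encoder to obtain a dimension-free $l_2$ radius.

These are worst-case statements over inputs and arbitrary base classifiers, so a trained network may be much more robust. The constants are far apart, and we report no experiments.

For general ceilings, part (a) need not be tight. If half of the pixels must be mutually uncorrelated, the bound with $\kappa=0$ applies to them, whatever the overall mean. Finding the right parameter for such ceilings remains open.

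## A APPENDIX

### Proof of Lemma 2

Each class probability changes by at most the total variation, which proves the first claim.

For the second, choose an event $A$ with $P_{\mathbf x}(A)-P_{\mathbf x'}(A)\ge\Delta$. Use two classes, with
$$f(\mathbf z)_a=\tfrac12+\tfrac12\big(\mathbf 1_A(\mathbf z)-P_{\mathbf x'}(A)\big)\in[0,1].$$
The margin is at least $\Delta$ at $\mathbf x$, and the classes tie at $\mathbf x'$. $\square$

### Proof of Lemma 4

**(i)** Use the same thresholds for both inputs. Each threshold is uniform by (4), so spike $(i,t)$ differs with probability $|\delta_i|$. A union bound finishes the proof.

**A bound on the Fisher information.** Let $w>0$, $S_j(x)=\int_0^x\phi_j$ and $H_j(u)=\int_0^uh_j$. Each $S_j$ is continuously differentiable, and $\phi_j(x)=0$ whenever $S_j(x)\in\{0,1\}$. Set $I_j(x)=0$ at those points and $I_j(x)=\phi_j(x)^2/v(S_j(x))$ elsewhere.

Write $u=\min\{x,1-x\}$, and say that $x$ is *in band $j$* if $2^{-j-1}w<u<2^{-j+1}w$. Every $x$ is in at most two bands. We claim that

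$$I_j(x)\le\frac{8}{\max\{w,u\}}+\frac{8\cdot4^j}{w}\,\mathbf 1\{x\text{ in band }j\}.\tag{7}$$

By symmetry, take $x=u\le1/2$. Then $S_j=H_0+2^jH_j\le1/2$. By Cauchy–Schwarz, with $0/0=0$,

$$I_j\le\frac{2(h_0+2^jh_j)^2}{H_0+2^jH_j}\le\frac{2h_0^2}{H_0}+\frac{2^{j+1}h_j^2}{H_j}.$$

For every $j\ge0$, the ratio $h_j^2/H_j$ equals $4\cdot2^j/w$ on the rising part of $h_j$. It is no larger afterwards, because $h_j\le1$ and $H_j$ does not decrease. For $u\ge w$ we also have $H_0(u)=u-3w/4\ge u/4$. This proves (7).

**Integration along a segment.** Condition on all labels, and let $J(i,t)$ be the label used by spike $(i,t)$. The spikes are now independent. Move the input along $\mathbf y(s)=\mathbf x+s\boldsymbol\delta$.

A spike probability $S$ that equals $0$ or $1$ has derivative zero. So the derivative in $s$ of the conditional law is that law multiplied by $\sum\dot S\,(z-S)/v(S)$, summed over the remaining spikes. This sum has second moment

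$$V(s)=\sum_{i,t}\delta_i^2\,I_{J(i,t)}(y_i(s)).$$

The conditional total variation is therefore at most $\frac12\int_0^1\sqrt{V(s)}\,ds$. The law of the labels does not depend on the input. Hence, for any event $\mathcal E$ determined by the labels,

$$\mathrm{TV}(P_{\mathbf x},P_{\mathbf x+\boldsymbol\delta})\le\mathbb P(\mathcal E^c)+\frac12\int_0^1\mathbb E\big[\mathbf 1_{\mathcal E}\sqrt{V(s)}\big]\,ds.\tag{8}$$

**(ii)** A point of $[\eta,1-\eta]$ is in band $j$ only if $2^j<2w/\eta$. The sum of $2^j$ over its bands is thus at most $3w/\eta$. By (7), $\mathbb EI_J\le32/\eta$. For $w=0$, the same argument applies with Fisher information $1/v(x)\le2/\eta$.

So $\mathbb EV(s)\le32T\|\boldsymbol\delta\|_2^2/\eta$. Apply (8) with the sure event and Jensen's inequality.

**(iii)** Let $\mathcal E$ be the event that all $TG$ labels satisfy $2^J\le8TG/\Delta$. Since $\mathbb P(2^J>B)\le2/B$, we have $\mathbb P(\mathcal E^c)\le\Delta/4$.

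Fix $s$. Let $n_{cj}$ count the time steps at which group $c$ has label $j$, so $\mathbb En_{cj}=T2^{-j}$. Let $\zeta_{cj}^2$ be the sum of $\delta_i^2$ over the pixels of group $c$ with $y_i(s)$ in band $j$. Then $\sum_{c,j}\zeta_{cj}^2\le2\|\boldsymbol\delta\|_2^2$, and (7) gives

$$V(s)\le\frac8w\Big(T\|\boldsymbol\delta\|_2^2+\sum_{c,j}n_{cj}4^j\zeta_{cj}^2\Big).$$

On $\mathcal E$, a nonzero term needs
$$2^j\le\min\{8TG/\Delta,\ 2w/\eta\}\le8TGQ\le2^{K+3}TG.$$
Call $j$ *common* if $2^j\le TG$, and *rare* if $TG<2^j\le2^{K+3}TG$. There are at most $K+4$ rare values.

Take the rare terms out of the square root one by one, and use $\mathbb E\sqrt{n_{cj}}\le\mathbb En_{cj}$ for them. Use Jensen's inequality for the rest. This gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\sqrt{V(s)}\big]\le T\sqrt{\frac8w}\left(\sqrt G\,\Big(\|\boldsymbol\delta\|_2^2+\sum_{c,\ j\text{ common}}\zeta_{cj}^2\Big)^{1/2}+\sum_{c,\ j\text{ rare}}\zeta_{cj}\right).$$

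The last sum has at most $G(K+4)$ terms. By Cauchy–Schwarz, the large bracket is at most $\sqrt{G(K+5)}\cdot\sqrt3\,\|\boldsymbol\delta\|_2$. Substituting in (8), with $\kappa=w/G$, proves (iii). $\square$

### Proof of Lemma 5

The case $w=0$ is immediate, so let $w>0$. Thresholds are uniform by (4), and different time steps and groups are independent. This proves the claims about single trains and about different groups.

For distinct pixels $i,i'$ in one group,
$$\operatorname{Cov}(N_i,N_{i'})=T\operatorname{Cov}\big(S_J(x_i),S_J(x_{i'})\big).$$
By Cauchy–Schwarz it suffices to show $\operatorname{Var}S_J(x)\le wv(x)$, and by symmetry we may take $x\le1/2$.

Then $S_J(x)=H_0(x)+Y$, where $Y=2^JH_J(x)\in[0,w]$ has mean $y\le x$. Hence
$$\operatorname{Var}Y\le y(w-y)\le wv(y)\le wv(x).$$

Finally, for $w\le x\le1/2$ we have $S_j(x)=(x-\frac34w)+\frac34w=x$ for every $j$. By symmetry $S_j(x)=x$ on $\{0,1\}\cup[w,1-w]$, so the labels have no effect there. $\square$

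### Proof of Lemma 6

For a constant ceiling, or when $\kappa=0$, use $G=1$ and $w=\kappa/64$.

For a spatial ceiling with $\kappa>0$, set $q(D)=0$ and $\lambda_\ell=q(\ell-1)-q(\ell)\ge0$ for $1\le\ell\le D$. Then $q(r)=\sum_{\ell>r}\lambda_\ell$ and $\sum_\ell\lambda_\ell\le1$.

Cutting the image into tiles of side at most $\ell$ gives $G_\ell=\lceil D/\ell\rceil^2\le4D^2/\ell^2$ groups. The fraction of pairs of distinct pixels at distance below $\ell$ is at most $4\ell^2/D^2\le16/G_\ell$. Therefore
$$\sum_\ell\lambda_\ell/G_\ell\ge\kappa/16.$$

Discard every $\ell$ with $G_\ell>32/\kappa$. This removes at most $\kappa/32$ from the sum, so the remaining sum $Z$ is at least $\kappa/32$.

Choose a remaining $\ell$ with probability $\lambda_\ell/(G_\ell Z)$. Run the band encoder on its tiles with $w=G_\ell\kappa/64\le1/2$.

All components have the same mean counts, so their covariances average. Pixels at distance $r$ share a tile only if $\ell>r$. By Lemma 5, their covariance satisfies (1) with a coefficient of at most
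$$\sum_{\ell>r}\frac{\lambda_\ell}{G_\ell Z}\cdot\frac{G_\ell\kappa}{64}\le q(r).\qquad\square$$

### Proof of Lemma 7

We use a standard two-point inequality. Suppose a statistic $\psi$ has means under $P$ and $P'$ that differ by $\Lambda\neq0$, and variances that sum to $V$. Let $c$ be the midpoint of the means. By Cauchy–Schwarz,
$$\Lambda^2\le\Big(\sum|P-P'|\,|\psi-c|\Big)^2\le2\,\mathrm{TV}(P,P')\,(V+\Lambda^2/2).$$
Thus

$$\mathrm{TV}(P,P')\ge(1+2V/\Lambda^2)^{-1}.\tag{9}$$

Put
$$\tau=0.9(1-2\eta)^2,\quad \xi=\frac{\kappa+1/n}{T},\quad \nu=\eta+\xi,\quad \epsilon_0=150\sqrt{\frac{\nu}{nT}},\quad W=\min\{1-2\eta,\ 150\sqrt{\nu\xi}\}.$$

We first find two inputs that differ in at most $n$ coordinates, each by at most $2\epsilon_0$, and have total variation at least $\tau$. Unused coordinates are fixed at $1/2$.

**Case $W<\epsilon_0$.** Since $\xi\ge1/(nT)$, this forces $1-2\eta<\epsilon_0$. Move one pixel from $\eta$ to $1-\eta$, and let $\psi$ be its count. Then
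$$2V/\Lambda^2\le4v(\eta)/(1-2\eta)^2=(1-2\eta)^{-2}-1,$$
and (9) suffices.

**Case $W\ge\epsilon_0$.** Let $L=\lfloor W/\epsilon_0\rfloor$ and $\epsilon_1=W/L\in[\epsilon_0,2\epsilon_0]$. Independently for each $i\le n$, draw $(x_i,x_i')$ uniformly from the $2L$ ordered pairs of neighbors in the grid $\{\eta,\eta+\epsilon_1,\dots,\eta+W\}$. Put $s_i=(x_i'-x_i)/\epsilon_1$ and $\psi=\sum_{i\le n}s_iN_i$. For every draw, $\Lambda=nT\epsilon_1$.

Condition on $\mathbf x$. Let $A_0$ and $A_1$ be the sets of pixels at the bottom and top of the grid. The sign $s_i$ is $+1$ on $A_0$ and $-1$ on $A_1$. The other signs are independent and fair, so their cross terms average to zero. Thus the conditional mean of $\operatorname{Var}_{P_{\mathbf x}}\psi$ is at most

$$\sum_{i\le n,\ i\notin A_0\cup A_1}\operatorname{Var}N_i+2\operatorname{Var}\sum_{i\in A_0}N_i+2\operatorname{Var}\sum_{i\in A_1}N_i.$$

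On the grid, $v\le\eta+W\le151\nu$. Each of $A_0,A_1$ contains on average at most $n^2/(4L^2)$ ordered pairs of distinct pixels. With $\hat v=\max\{v(\eta),v(\eta+W)\}$, condition (1) gives
$$\mathbb E\operatorname{Var}_{P_{\mathbf x}}\psi\le302\,nT\nu+\kappa T\hat v\,n^2/L^2.$$

The same holds at $\mathbf x'$, because the pair is exchangeable. Therefore
$$\mathbb E\frac{2V}{\Lambda^2}\le\frac{1208\,\nu}{nT\epsilon_1^2}+\frac{4\kappa\hat v}{TW^2}.$$

The first term is at most $1208/22500<1/18$. If $W=1-2\eta$, the second is at most $(1-2\eta)^{-2}-1$. Otherwise it is at most $604/22500<1/18$, since $\kappa/T\le\xi$. So some draw has
$$1+2V/\Lambda^2\le(1-2\eta)^{-2}+1/9\le1/\tau,$$
and (9) gives the required pair.

**Subdivision.** Cut the segment between the two inputs into $M=\lfloor\tau/\Delta\rfloor\ge\tau/(2\Delta)$ equal pieces. By the triangle inequality, the endpoints of some piece have total variation at least $\tau/M\ge\Delta$. Since $\tau\ge0.225$, their coordinates differ by at most
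$$\frac{4\epsilon_0\Delta}\tau\le3000\,\Delta\sqrt{\frac\nu{nT}}=3000\,\frac\Delta T\sqrt{\frac{1/n+T\eta+\kappa}{n}}.\qquad\square$$

### Proof of Lemma 8

**The scales.** Put
$$\alpha=(1+\kappa m)^{-1/2},\qquad u^*=\frac1{8Tm\alpha^2}=\frac{\kappa+1/m}{8T}\le\frac14.$$
Then $\epsilon/\alpha=2^{16}\Delta u^*/L$. The assumption $Q\ge2^{L+16}$ gives both $\epsilon/\alpha\le2^{-L}u^*$ and $\eta\le2^{-L}u^*$. We can therefore choose distinct $M_1,\dots,M_L\in\{1,2,4,\dots\}$ with
$$u_k:=M_k\epsilon/\alpha\in[\eta,u^*].$$

Take disjoint blocks $B_1,\dots,B_L$ of $m$ pixels each. For $\theta\in(\mathbb R/2\pi\mathbb Z)^{Lm}$, set
$$x_i(\theta)=u_k(2+\sin\theta_i)\qquad(i\in B_k),$$
and fix all other pixels at $1/2$. Then $\mathbf x(\theta)\in X_\eta$.

Let $\theta$ be uniform, and let $s_i$ be independent fair signs, independent of $\theta$. Define the step $\omega$ by $\omega_i=s_i\alpha/M_k$ on $B_k$. The inputs $\mathbf x(\theta)$ and $\mathbf x(\theta+\omega)$ differ by at most $u_k\alpha/M_k=\epsilon$ in each coordinate. It suffices to show that their expected total variation is at least $\Delta$.

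Write $F_{\mathbf z}(\theta)=P_{\mathbf x(\theta)}(\mathbf z)$ and $\mu(\mathbf z)=\mathbb EF_{\mathbf z}(\theta)$. Patterns with $\mu(\mathbf z)=0$ contribute nothing and are omitted. Define $r(\mathbf z)$ by
$$\mathbb E\,|F_{\mathbf z}(\theta+\omega)-F_{\mathbf z}(\theta)|=2\mu(\mathbf z)\,r(\mathbf z).$$
The expected total variation equals $\mathbb E_\mu r$.

**A long step for one block.** Fix $k$ and let $\theta'=\theta+M_k\omega$. Given the signs, every $\theta+j\omega$ is uniform. The triangle inequality and $F_{\mathbf z}\ge0$ give

$$\mathbb E\,|F_{\mathbf z}(\theta')-F_{\mathbf z}(\theta)|\le2\mu(\mathbf z)\min\{1,M_kr(\mathbf z)\}.\tag{10}$$

On $B_k$ we have $\theta_i'=\theta_i+\alpha s_i$. Put
$$c_i=\sin\theta_i'-\sin\theta_i,\qquad \psi(\mathbf z)=\sum_{i\in B_k}c_iN_i(\mathbf z),\qquad \lambda=3Tu_k.$$
Since $\mathbb Ec_i^2=1-\cos\alpha\ge\alpha^2/3$, the mean condition in (1) yields

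$$\mathbb E\sum_{\mathbf z}\big(F_{\mathbf z}(\theta')-F_{\mathbf z}(\theta)\big)\psi(\mathbf z)=Tu_k\sum_{i\in B_k}\mathbb Ec_i^2\ge\frac{m\lambda\alpha^2}{9}.\tag{11}$$

**Moments of the test statistic.** Let $\mathbf N$ be the vector of counts in $B_k$, and put $\sigma(\mathbf z)=\frac32\|\mathbf N\|_2+\frac\alpha2\|\mathbf N\|_1$. We have
$$c_i=s_i\cos\theta_i\sin\alpha-(1-\cos\alpha)\sin\theta_i,$$
and $\mathbb E(\sum s_ib_i)^4\le3\|\mathbf b\|_2^4$ for every fixed vector $\mathbf b$. Minkowski's inequality then gives, for each fixed $\mathbf z$,
$$\mathbb E[\psi(\mathbf z)^4\mid\theta]\le\alpha^4\sigma(\mathbf z)^4.$$
The signs are also independent of $\theta'$. Expanding $c_i$ around $\theta_i'$ gives the same bound conditional on $\theta'$. Hence

$$\mathbb E\big[|F_{\mathbf z}(\theta')-F_{\mathbf z}(\theta)|\,\psi^4\big]\le\mathbb E\big[(F_{\mathbf z}(\theta')+F_{\mathbf z}(\theta))\,\psi^4\big]\le2\mu(\mathbf z)\,\alpha^4\sigma(\mathbf z)^4.\tag{12}$$

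On $B_k$ we have $Tx_i\le\lambda$. From $u_k\le u^*$ we get $\lambda\le1$ and $m\lambda\le\alpha^{-2}$. Counts are nonnegative, so $\|\mathbf N\|_1=\sum_{i\in B_k} N_i$, and (1) gives
$$\mathbb E_\mu\|\mathbf N\|_2^2\le m(\lambda+\lambda^2)\le2m\lambda,\qquad \mathbb E_\mu\|\mathbf N\|_1^2\le(m\lambda)^2+m\lambda(1+\kappa m)\le\frac{2m\lambda}{\alpha^2}.$$
Thus $(\mathbb E_\mu\sigma^2)^{1/2}\le2\sqrt{2m\lambda}$.

**The bound for one block.** Let $e_k=\mathbb E_\mu\min\{1,M_kr\}^{3/2}$. Hölder's inequality with exponents $4/3$ and $4$, applied to (10) and (12), gives
$$\mathbb E\big[|F_{\mathbf z}(\theta')-F_{\mathbf z}(\theta)|\,|\psi|\big]\le2\alpha\,\mu(\mathbf z)\min\{1,M_kr(\mathbf z)\}^{3/4}\sigma(\mathbf z).$$
Sum over $\mathbf z$, apply Cauchy–Schwarz, and compare with (11). We obtain $m\lambda\alpha^2/9\le4\alpha\sqrt{2m\lambda\,e_k}$, that is,

$$e_k\ge\frac{m\lambda\alpha^2}{2592}=\frac{M_k\,mT\epsilon\alpha}{864}=\frac{2^{13}M_k\Delta}{864L}\ge\frac{9M_k\Delta}{L}.\tag{13}$$

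**Adding the blocks.** The $M_k$ are distinct powers of two. So for every $r>0$, summing two geometric series gives
$$\sum_k\frac{\min\{1,M_kr\}^{3/2}}{M_k}=r\Big(\sum_{M_kr\le1}\sqrt{M_kr}+\sum_{M_kr>1}\frac1{M_kr}\Big)\le6r.$$
The left side vanishes at $r=0$. Taking expectations under $\mu$ and using (13),
$$6\,\mathbb E_\mu r\ge\sum_ke_k/M_k\ge9\Delta.$$
Hence some pair $\mathbf x(\theta),\mathbf x(\theta+\omega)$ is an $(Lm,\epsilon)$-attack. $\square$
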